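# THE MULTIPLICITY OF THE EXPANDED LAGRANGIAN SYSTEM AT FINITE-TYPE SINGULAR POINTS OF ANALYTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Poore showed that the Expanded Lagrangian System of the quadratic penalty-logarithmic barrier function is nonsingular at the end of the penalty path exactly when strict complementarity, linear independence and a second-order condition hold. For real analytic data we remove all three conditions from the trajectory analysis. In their place we assume that the point is of finite type, which means that no other complex Fritz John point or infeasible stationary point lies nearby. The number of complex solutions converging to the point, counted with multiplicity, is then given by an explicit formula in colengths of determinantal ideals and Milnor numbers. This number bounds the ramification and the rate of convergence of every branch, and when it is odd a real branch passes through the zero value of the penalty parameter. In two or more variables it equals one in Poore's case and in exactly two singular cases. Under a weaker, real isolation hypothesis we also prove Morse inequalities and a sufficient condition for a real interior path. No constraint qualification is assumed.

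## 1. Introduction

Continuation methods for the nonlinear programming problem

$$\min\{f(x)\mid h(x)=0,\ g(x)\ge 0\},\qquad f:\mathbb R^n\to\mathbb R,\quad h:\mathbb R^n\to\mathbb R^q,\quad g:\mathbb R^n\to\mathbb R^p,$$

follow the critical points of a penalty function as a parameter $r$ tends to zero. Building on Fiacco and McCormick [5], Poore [15] embedded these points in the Expanded Lagrangian System (ELS). His Theorem 2.2 says that the ELS is nonsingular at $r=0$ if and only if (a) strict complementarity holds, (b) the active constraint gradients are independent, and (c) the Hessian of the Lagrangian is nonsingular on the tangent space. One smooth path then passes through the point. He divided the remaining points into seven classes, according to which conditions fail, and left their analysis for later work.

Several parts of that analysis are now available. Jittorntrum and Osborne [10] had treated the failure of (a) with a positive definite Hessian. Hasan and Poore [8, 9] analyzed the singularities of codimension zero and one. Wright and Orban [19] and Grossmann, Klatte and Kummer [7] obtained a barrier trajectory without (b), assuming the Mangasarian-Fromovitz condition, strict complementarity and second-order sufficiency; Okuno [14] gave a semidefinite version. For polynomial and definable programs, Basu and Mohammad-Nezhad [1] gave sufficient conditions for the existence of barrier paths. In the polynomial case they also proved Hölder rates and analyticity in a root of $r$, with effective bounds on the exponents. To our knowledge, the number of penalty-barrier paths at a singular point of arbitrary codimension has not been determined.

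We determine this number for analytic data at every point of finite type, in the sense of Definition 2.1. The hypothesis allows any of the three conditions to fail and sets no bound on the corank or the codimension. The multipliers may be unbounded along the paths, and the point need not be a Karush-Kuhn-Tucker point. The formula counts complex solutions with multiplicity and is computed from the data at $r=0$. From it we obtain, for $n\ge2$, a necessary and sufficient condition for a single simple path through a point of finite type. We also bound the number of real solutions from below by the local topology of the program.

Some of the ideas come from singularity theory. Counting critical points of a logarithm by an Euler characteristic is familiar from the proofs of Varchenko's conjecture; see [18]. Limits of the graphs of $r\,d\log G$ were described by Ginsburg [6] and, in the real case, by Schmid and Vilonen [16]. Maxim, Rodriguez and Wang [13] used Ginsburg's work to study linear perturbations of an objective. Without equality constraints our count is therefore close to known results, and with (b) in addition it reduces to a sum of Milnor numbers over faces, as in Siersma's theory of corners [17]. The main new points are the treatment of a penalty and a barrier that degenerate together, the ideals (2.4) that account for equality constraints, and the classification of the points of multiplicity one.

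The results are stated in Section 2. Section 3 analyzes the level sets of the penalty function and proves the real theorem. The formula is proved in Section 4 and the classification in Section 5. Section 6 contains examples, and Section 7 discusses the limits of the results.

## 2. The Mixed Penalty-Barrier Function at a Singular Point

Let the point under study be the origin. We assume that $f,h,g$ are real analytic near it, with $f(0)=0$ and $h(0)=0$, and we extend them holomorphically. Either $p$ or $q$ may be zero. Put

$$A=\{i:g_i(0)=0\},\qquad a=|A|,\qquad Q=\tfrac12\sum_j h_j^2,\qquad G=\prod_i g_i .$$

The penalty function is $P_r=f+Q/r-r\ln|G|$, and its ELS is

$$\nabla f-(Dh)^T\lambda-(Dg)^T\mu=0,\qquad h+r\lambda=0,\qquad \mu_ig_i=r\quad(1\le i\le p).\tag{2.1}$$

Poore's normalized system is a rescaling of (2.1) wherever the multiplier of the objective is nonzero. It will be useful to separate the two roles of $r$, so we define, where $G\ne0$,

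$$\omega_{s,r}=\nabla f+\frac{\nabla Q}{s}-r\,\frac{\nabla G}{G}.\tag{2.2}$$

For $r\neq0$, eliminating $\lambda$ and $\mu$ turns (2.1) into $\omega_{r,r}(x)=0$. The *multiplicity* of an isolated solution is the dimension of the local algebra of these equations. It is one exactly when the Jacobian of (2.1) is nonsingular.

A *multiplier* at the origin is a nonzero vector $(\alpha,\lambda,\mu_A)$ such that $\mathcal L=\alpha f-\lambda^Th-\sum_{i\in A}\mu_ig_i$ satisfies $\nabla\mathcal L(0)=0$. As in Poore's theorem, no signs are imposed. His conditions are:

(a) $\mu_i\ne0$ for all $i\in A$;

(b) the vectors $\nabla h_j(0)$ and $\nabla g_i(0)$, $i\in A$, are linearly independent;

(c) $\nabla^2\mathcal L(0)$ is nonsingular on $\ker Dh(0)\cap\ker Dg_A(0)$.

Let $\mathcal O$ be the ring of holomorphic germs at $0\in\mathbb C^n$, with maximal ideal $\mathfrak m$. For a list $u$ of $k$ functions, let $\Delta(u)$ be the ideal generated by the $k\times k$ minors of $Du$; it is zero if $k>n$.

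If $u$ defines a complete intersection with an isolated singularity, we write $M(u)$ for its Milnor number, with $M=0$ for the empty list. We use three standard facts [12]. The Milnor fiber has Euler characteristic $1+(-1)^{n-k}M(u)$. The number $M(u)$ is zero exactly when $Du(0)$ has rank $k$. Finally, if $(u,v)$ is also such a complete intersection, the Lê-Greuel formula holds:

$$M(u)+M(u,v)=\dim\mathcal O/\big((u)+\Delta(u,v)\big).\tag{2.3}$$

For $I\subset A$ write $g_I=(g_i)_{i\in I}$ and $X_I=\{x\in\mathbb C^n: g_I(x)=0\}$, and define

$$J_I=(g_I)+\Delta(f,h,g_I)+\Delta(Q,g_I),\qquad \nu_I=\dim_{\mathbb C}\mathcal O/J_I.\tag{2.4}$$

**Definition 2.1.** The origin is of *finite type* if $\nu_I<\infty$ for every $I\subset A$.

A zero of $J_I$ with $h=0$ is a complex Fritz John point of the program. A zero with $h\ne0$ is a complex Fritz John point of the infeasibility measure $Q$ on $X_I$, that is, an infeasible stationary point. Finite type says that a punctured neighborhood of the origin contains no point of either kind.

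Near the origin, finite type implies that $X_I=\{0\}$ for $|I|\ge n$, and that $Dg_I$ has rank $|I|$ on $X_I\setminus\{0\}$. Hence $M(g_I)$ is defined for $|I|<n$ and can be computed recursively from (2.3).

**THEOREM 2.2.** *Let the data be real analytic and the origin of finite type. Put*

$$N=\binom{a-1}{n-1}+\sum_{I\subset A,\ |I|<n}\big(\nu_I-M(g_I)\big),\tag{2.5}$$

*where the binomial coefficient is read as zero if $a<n$. For every sufficiently small $\varepsilon>0$ there is $r_0>0$ with the following properties.*

*(i) For each complex $r$ with $0<|r|<r_0$, the system (2.1) has exactly $N$ complex solutions with $|x|\le\varepsilon$, counted with multiplicity.*

*(ii) These solutions form finitely many branches $r=t^{m_j}$, $x=x_j(t)$, where $x_j$ is holomorphic, $x_j(0)=0$, and $\lambda,\mu$ are meromorphic in $t$. If $e_j$ is the multiplicity along the $j$th branch, then $\sum e_jm_j=N$. In particular $m_j\le N$, and $|x|=O(|r|^{1/N})$ on every branch.*

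*(iii) If $N$ is odd, some branch has $m_j$ odd and $x_j(t)$ real for real $t$. It is thus a real path passing from $r>0$ to $r<0$.*

When $N=1$, there is one real analytic path $x(r)$ through $r=0$. It is locally unique with no restriction on the multipliers, and the Jacobian of (2.1) is nonsingular on it for $r\neq0$. The next theorem says when this happens.

**THEOREM 2.3.** *Under the hypotheses of Theorem 2.2, $N\ge1$ if and only if a multiplier exists at the origin. If $n\ge2$, then $N=1$ if and only if one of the following holds.*

*(I) There is a multiplier satisfying (a), (b) and (c).*

*(II) There are no equality constraints, and there is a multiplier, unique up to a scalar. It has $\alpha=0$ and satisfies (a), and $\nabla^2\mathcal L(0)$ is nonsingular on $\ker Df(0)\cap\ker Dg_A(0)$.*

*(III) $A$ is empty, $q>n$, and $Dh(0)$ has rank $n$.*

In case (I) finite type is automatic, since $J_A=\mathfrak m$ and $J_I=\mathcal O$ for $I\ne A$. Thus Poore's path, for analytic data, is the first case of these theorems. In cases (II) and (III) condition (b) fails.

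For real paths a weaker hypothesis is enough.

**Definition 2.4.** Let $\Sigma$ be the set of limits of real sequences $x_k$ with $g(x_k)>0$ and $\omega_{s_k,r_k}(x_k)\to0$, for some $0<r_k\le s_k\to0$. The origin is *isolated* if it has a neighborhood containing no other point of $\Sigma$.

We show in Section 3 that the origin is isolated if it is of finite type. It is also isolated if it has a neighborhood containing no other feasible real Fritz John point with the usual signs. Put

$$V_\delta(c)=\{x\in\mathbb R^n: |x|\le\varepsilon,\ g(x)>0,\ Q(x)<\delta,\ f(x)<c\},$$

$$b_k=\dim H_k\big(V_\delta(\eta),V_\delta(-\eta)\big),\qquad 0<\delta\ll\eta\ll\varepsilon\ll1,$$

where homology has coefficients in a fixed field. A bounded subanalytic family of sets, or of pairs, is topologically trivial over each cell of a suitable cell decomposition of the parameter space (Hardt triviality [4, Ch. 9]). Hence the $b_k$ do not depend on the choice of $\delta,\eta,\varepsilon$.

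**THEOREM 2.5.** *Let the data be real analytic, let the origin be isolated, and let $\varepsilon$ be sufficiently small.*

*(i) If some $b_k\ne0$, there are an integer $m\geq 1$ and a real analytic curve $x(t)$, with $x(0)=0$, that solves (2.1) for $r=t^m$ and small $t>0$, with $g>0$ and $\mu>0$.*

*(ii) Let $r>0$ be small, and suppose that the critical points of $P_r$ in $\{|x|\le\varepsilon,\ g>0\}$ are nondegenerate. If $c_k$ of them have Morse index $k$, then $c_k\ge b_k$ and $\sum(-1)^kc_k=\sum(-1)^kb_k$.*

*(iii) Suppose that the origin is of finite type. Let $\beta_\pm$ be the sum of all the numbers $b_k$ for the $2^p$ programs with data $\pm f$, $h$, $(\sigma_ig_i)$, where $\sigma\in\{-1,1\}^p$. For small $r$ of sign $\pm$, the number $R$ of real solutions of (2.1) with $|x|\le\varepsilon$, counted with multiplicity, satisfies*

$$\beta_\pm\le R\le N,\qquad \beta_\pm\equiv R\equiv N\pmod 2 .$$

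## 3. Level Sets of the Penalty Function

We begin with an observation that is valid for arbitrary holomorphic data.

**LEMMA 3.1.** *Let $x_k\to x$, with $x$ near the origin of $\mathbb C^n$. Suppose that $\omega_{s_k,r_k}(x_k)\to0$ for nonzero complex $s_k,r_k\to0$. Then $x$ is a zero of $J_I$ for $I=\{i:g_i(x)=0\}$. In particular, $x=0$ if the origin is of finite type.*

*Proof:* The terms $r_k\nabla g_i/g_i$ with $i\notin I$ tend to zero. What remains of $\omega_{s_k,r_k}$ is a combination of $\nabla f,\nabla h,\nabla g_I$ in which $\nabla f$ has coefficient one. After multiplication by $s_k$, it is a combination of $\nabla Q,\nabla g_I$ in which $\nabla Q$ has coefficient one. Both combinations tend to zero, so both families of gradients are dependent at $x$. Q.E.D.

Thus a point of finite type is isolated, for every choice of signs of $f$ and the $g_i$.

The next two lemmas will be applied in both $\mathbb R^n$ and $\mathbb C^n=\mathbb R^{2n}$, so we state them more generally. Let $F,Q,G$ be any real analytic functions near the origin of a Euclidean space, with $F(0)=Q(0)=0$ and $G\not\equiv0$. Here $Q$ may change sign. Let $\Omega$ be a semianalytic set that is open and closed in $\{G\ne0\}$, and put

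$$P_{s,r}=F+Q/s-r\ln|G|\quad\text{on }\Omega,\qquad 0<r\le s.$$

Scaling $G$ changes $P_{s,r}$ by a constant, so we assume $|G|<1$. Define $\Sigma$ as before, using $x_k\in\Omega$ and $\nabla P_{s_k,r_k}(x_k)\to0$. Let $B$ be the closed ball of radius $\varepsilon$, let $S$ be its boundary, and put $\rho=|x|^2$.

**LEMMA 3.2.** *Let $\varepsilon$ be sufficiently small.*

*(i) $Q$ vanishes on $\Sigma\cap B$.*

*Suppose also that $\Sigma\cap B\subset\{0\}$. Let $0<r_k\le s_k\to0$, $P_k=P_{s_k,r_k}$ and $x_k\in\Omega\cap B$.*

*(ii) If $\nabla P_k(x_k)=0$ for all $k$, then $x_k\to0$ and $P_k(x_k)\to0$.*

*(iii) If each $x_k$ lies in $S$ and is critical for $P_k|_S$, then $P_k(x_k)$ does not tend to zero.*

*Proof:* By resolution of singularities [2, §4], there is a proper analytic map $\pi$ from a manifold onto a neighborhood of the origin with the following property. In suitable coordinates $y$ centered at any given point, the pullback of each of $F,Q,G,\rho$ is a monomial times a nowhere vanishing function. (If $F$ or $Q$ is identically zero, the assertions about it below are trivial.)

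Cover $\pi^{-1}(0)$ by finitely many such charts centered on it. For small $\varepsilon$ they cover $\pi^{-1}(B)$. By absorbing a positive factor into one coordinate and shrinking the charts beforehand, we may assume that in each of them

$$\rho=y^d,\qquad Q=u\,y^e,\qquad G=v\,y^l,\qquad d\ne0,\quad e\ne0,\quad |y_i\partial_iu|<|u|\ \text{ for all } i,$$

where $d,e,l$ are multi-indices and $u,v$ do not vanish.

Given a sequence $x_k$, lift it through $\pi$ and pass to a subsequence whose lifts converge to a point $\bar y$ of one chart. Put $E_i=y_i\partial_i$. Near $\bar y$ we have $E_iF=O(|F|)$, $E_iG=O(|G|)$, and

$$E_iQ=(e_i+y_i\partial_iu/u)\,Q,\qquad E_iP_k=E_iF+\frac{E_iQ}{s_k}-r_k\frac{E_iG}{G}.\tag{3.1}$$

For (i), take a sequence defining a point of $\Sigma\cap B$. Then $E_iP_k\to0$, so $E_iQ(\bar y)=0$ for all $i$. Choosing $i$ with $e_i>0$ gives $Q(\bar y)=0$.

In (ii) and (iii) we have $\nabla P_k(x_k)=\kappa_k\nabla\rho(x_k)$, with $\kappa_k=0$ in (ii). Let $Z=\{i:\bar y_i=0\}$. In (iii), $\rho(\bar y)\ne0$, so $d_i=0$ for $i\in Z$. In both cases, therefore, $E_iP_k=0$ along the sequence for $i\in Z$. This reads

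$$E_iF+E_iQ/s_k=r_k\,(l_i+o(1)),\qquad i\in Z.\tag{3.2}$$

We draw two conclusions. First, the left side is $O(|y_i|/s_k)$. So if $i\in Z$ and $l_i>0$, then $|y_i|\ge cr_ks_k\ge cr_k^2$ for some $c>0$. The coordinates outside $Z$ stay away from zero, and hence

$$r_k\ln|G(x_k)|\to0.\tag{3.3}$$

Second, if $Q(\bar y)=0$, then $e_i>0$ for some $i\in Z$. Since $E_iF\to0$ for this $i$, (3.1) and (3.2) give

$$Q(\bar y)=0\quad\Longrightarrow\quad Q(x_k)/s_k\to0.\tag{3.4}$$

In (ii), every limit point of $x_k$ lies in $\Sigma\cap B$, so $x_k\to0$. Then $P_k(x_k)\to0$ by (3.3) and (3.4). This applies to a subsequence of any subsequence, and (ii) follows.

In (iii), suppose that $P_k(x_k)\to0$. By (3.3), $F+Q/s_k\to0$, which forces $Q(\bar y)=0$. By (3.4), both $Q/s_k$ and $F$ tend to zero. Now (3.1) shows that $E_jP_k\to0$ for every $j$. But $E_jP_k=\kappa_kd_j\varepsilon^2$ and $d\ne0$, so $\kappa_k\to0$. Therefore $\pi(\bar y)\in\Sigma\cap S$, a contradiction. Q.E.D.

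For the original program, part (i) shows that every point of $\Sigma$ near the origin is feasible. Normalizing the vectors $(1,-h(x_k)/s_k,(r_k/g_i(x_k))_i)$ and taking a limit shows that it is a Fritz John point with the usual signs. This justifies the second claim after Definition 2.4.

Assume from now on that $\Sigma\cap B\subset\{0\}$. By Lemma 3.2, for every sufficiently small $\eta>0$ there is $s_0>0$ such that the following holds whenever $0<r\le s\le s_0$:

> (R) Every critical point of $P_{s,r}$ in $\Omega\cap B$ lies off $S$ and has $|P_{s,r}|<\eta/2$. The restriction of $P_{s,r}$ to $\Omega\cap S$ has no critical point with $|P_{s,r}|\le2\eta$.

Define subsets of $\Omega\cap B$ by

$$K_{s,r}(c)=\{P_{s,r}\le c\},\qquad W_s(c)=\{F+Q/s<c\},\qquad V_\delta(c)=\{Q<\delta,\ F<c\}.$$

The first is compact, because the barrier tends to $+\infty$ as $G\to0$. Put

$$C_*=H_*\big(K_{s,r}(\eta),K_{s,r}(-\eta)\big).$$

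By (R), there is a gradient-like vector field between these two levels that is tangent to $S$, so ordinary Morse theory applies. If there is no critical point, then $C_*=0$. If all critical points are nondegenerate, then $C_*$ is the homology of a complex with one generator in degree $k$ for each critical point of index $k$.

For small $v$, the same groups are computed by $P_{s,r}-v^Tx$, using its critical points near those of $P_{s,r}$. Indeed, by compactness, the perturbation keeps the levels $\pm\eta$ regular and creates no other critical points between them, either in the interior or on $S$.

**LEMMA 3.3.** *For $0<r\le s\le s_0$ we have $C_*\cong H_*(W_s(\eta),W_s(-\eta))$. If $Q\ge0$, then also $C_*\cong H_*(V_\delta(\eta),V_\delta(-\eta))$ for $0<\delta\ll\eta\ll\varepsilon$.*

*Proof:* We use the following remark. Let $Y_t$, $0\le t\le1$, be an increasing family of sets, and let $\psi_t:Y_0\to Y_t$ be a continuous family of homeomorphisms with $\psi_0$ the identity. Then the inclusion $Y_0\subset Y_1$ is homotopic to $\psi_1$, so it is a homotopy equivalence.

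Let $\eta/2\le|c|\le2\eta$. By (R), $c$ is a regular value of $P_{s,r}$ and of its restriction to $S$. Hence the compact sets $K_{s,r}(c)$ vary by isotopy with $(s,r,c)$. They increase as $r$ decreases, so the inclusions among them are homotopy equivalences. They lie in $W_s(c)$, and every compact subset of $W_s(c)$ lies in one of them. It follows that $K_{s,r}(c)\subset W_s(c)$ induces an isomorphism in homology. The five lemma gives the first assertion.

Now let $Q\ge0$. Then $K_{s,r}(c)$ also increases with $s$ and $c$. Consequently $W_s(c)\subset W_{s'}(c')$ is a homology isomorphism whenever $s\le s'\le s_0$ and $c\le c'$ are of one sign and in the above range. In particular, $C_*$ does not depend on $s$.

Put $\gamma=\eta/4$ and $c=\pm\eta$. Choosing $s',\delta',s,\delta$ successively small gives

$$V_\delta(c)\subset W_s(c+\gamma)\subset V_{\delta'}(c+\gamma)\subset W_{s'}(c+2\gamma).$$

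The inclusion of the second set in the fourth is a homology isomorphism, as just shown. By Hardt triviality, the family $V_\delta(c)$ is trivial over two bands $\{0<\pm c<\eta_1,\ 0<\delta<\theta(c)\}$, with $\theta$ continuous and positive. For small $\eta$ and $\delta'$, the segment from $(c,\delta)$ to $(c+\gamma,\delta')$ lies in one band. By the remark, the inclusion of the first set in the third is also a homology isomorphism.

The middle inclusion is therefore both injective and surjective in homology, and so the first inclusion is a homology isomorphism as well. The five lemma finishes the proof. Q.E.D.

*Proof of Theorem 2.5:* If $G\equiv0$ there is nothing to prove. Otherwise take $F=f$ and $\Omega=\{g>0\}$. Lemma 3.3 gives $\dim C_k=b_k$, and (ii) follows on taking $s=r$.

If some $b_k\ne0$, then $P_r$ has a critical point in $\Omega\cap B$ for every small $r>0$. These points tend to the origin by Lemma 3.2. The curve selection lemma, applied at $(0,0)$ to the semianalytic set

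$$\{(x,r):r>0,\ g(x)>0,\ rG\nabla f+G\nabla Q-r^2\nabla G=0\},$$

gives an analytic curve. It can be reparametrized so that $r=t^m$, and this proves (i).

For (iii) we use Theorem 2.2(i), whose proof below does not depend on Theorem 2.5. Nonreal solutions occur in conjugate pairs, so $R\le N$ and $R\equiv N \pmod 2$. Let $r>0$, and choose a small real regular value $v$ of $\nabla P_r$. Near a real solution of multiplicity $e$, the equation $\nabla P_r=v$ has at most $e$ real solutions, and their number is congruent to $e$ modulo 2. By Morse theory in each region $\{\sigma_ig_i>0 \text{ for all } i\}$, the total number of these solutions is at least $\beta_+$ and is congruent to $\beta_+$. For $r<0$, apply the same argument to $-P_r=-f+Q/|r|-|r|\ln|G|$. Q.E.D.

## 4. The Number of Branches

In this section the data may have complex coefficients, and $B$ is a ball in $\mathbb C^n$. We assume finite type. We take $B$ so small that no $J_I$ has a zero in $B\setminus\{0\}$ and no $g_i$ with $i\notin A$ vanishes in $B$.

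Let $\chi_c$ be the Euler characteristic with compact supports. It is additive on bounded subanalytic sets, equals $\chi$ on compact ones, and equals $(-1)^k\chi$ on those that are $k$-manifolds without boundary.

**LEMMA 4.1.** *For all small nonzero complex $s$ and $r$, the zeros of $\omega_{s,r}$ in $B$ are finite in number, and they tend to the origin as $(s,r)\to0$. Their total multiplicity $N'$ is independent of $s$ and $r$. For $0<s\ll\eta\ll\varepsilon$,*

$$(-1)^nN'=\chi_c\big\{x:\ |x|<\varepsilon,\ G\ne0,\ -\eta\le\operatorname{Re}(f+Q/s)<\eta\big\}.\tag{4.1}$$

*Proof:* Finite type implies $G\not\equiv0$. By Lemma 3.1 the zeros tend to the origin, so they avoid $S$. By the Łojasiewicz gradient inequality, $|\nabla G|/|G|\to\infty$ as $G\to0$ in $B$. Hence the zeros also stay away from $\{G=0\}$, locally uniformly in $(s,r)$.

They thus form a compact analytic subset of an open set in $\mathbb C^n$, and such a set is finite. Its total multiplicity is a mapping degree and is locally constant in $(s,r)$. A product of punctured discs is connected, so the total multiplicity is constant.

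Apply Section 3 in $\mathbb R^{2n}$ to $\operatorname{Re}f$, $\operatorname{Re}Q$ and $|G|^2$, with $\Omega=\{G\ne0\}$. The gradient of the resulting function $P_{s,r}$ is the complex conjugate of $\omega_{s,2r}$, so $\Sigma\cap B\subset\{0\}$ by Lemma 3.1. Locally $P_{s,r}$ is the real part of a holomorphic function. A small generic linear perturbation therefore splits its critical points into $N'$ nondegenerate ones, all of index $n$. By Lemma 3.3,

$$(-1)^nN'=\chi(W_s(\eta))-\chi(W_s(-\eta)).$$

Each $W_s(c)$ is relatively open in $B$, so it is homotopy equivalent to $W_s(c)\setminus S$. On this even-dimensional manifold $\chi=\chi_c$, and additivity gives (4.1). Q.E.D.

Since $N'$ does not depend on the relative size of $s$ and $r$, we may remove the barrier first and the penalty afterward. The next two lemmas carry out these steps.

**LEMMA 4.2.** *If $q=0$, then $N'=N$.*

*Proof:* Here $Q=0$ and $J_I=(g_I)+\Delta(f,g_I)$. Put $F=\operatorname{Re}f$ and $D=\{|x|<\varepsilon,\ -\eta\le F<\eta\}$. By (4.1) and inclusion-exclusion,

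$$(-1)^nN'=\sum_{I\subset A}(-1)^{|I|}\chi_c(X_I\cap D).\tag{4.2}$$

For $|I|\ge n$ the set $X_I\cap D$ is a point. Consider $I$ with $d=n-|I|\ge1$.

By finite type, the real map $(g_I,F)$ is a submersion at every point of $X_I\setminus\{0\}$ in $B$. By the curve selection lemma, $\rho$ has no critical point on $(X_I\cap\{F=0\})\setminus\{0\}$ near the origin. For $\eta\ll\varepsilon\ll1$, the map $(g_I,F,\rho)$ is therefore a submersion along $X_I\cap S\cap\{|F|\le\eta\}$.

Choose a closed Milnor ball $B'$ for $g_I$ in the interior of $D$. Let $X^\tau=g_I^{-1}(\tau)$, where $\tau$ is a sufficiently small regular value. By Ehresmann's theorem for manifolds with corners, $(X^\tau\cap D)\setminus B'$ is homeomorphic to $(X_I\cap D)\setminus B'$. Inside $B'$, the set $X_I$ is a cone and $X^\tau$ is the Milnor fiber. Hence

$$\chi_c(X^\tau\cap D)=\chi_c(X_I\cap D)+(-1)^dM(g_I).\tag{4.3}$$

The critical points of $f$ on $X^\tau\cap B$ tend to the origin with $\tau$, and their total multiplicity is $\nu_I$. This is clear if $\Delta(f,g_I)=\mathcal O$. Otherwise, finiteness of $\nu_I$ forces this ideal of maximal minors to have the largest possible codimension, namely $d$. Its quotient ring is then Cohen-Macaulay [3], with $g_I$ as a system of parameters. So $g_I$ is finite and flat on the corresponding germ, and its fibers have length $\nu_I$.

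Let $L=X^\tau\cap B\cap\{|F|\le\eta\}$ and $L_-=L\cap\{F=-\eta\}$. The set $X^\tau\cap D$ is the disjoint union of the interiors of these two manifolds, which have dimensions $2d$ and $2d-1$. The restriction of $F$ to $L\cap S$ has no critical point. Morse theory, applied after a small holomorphic perturbation of $f$, gives

$$\chi_c(X^\tau\cap D)=\chi(L)-\chi(L_-)=(-1)^d\nu_I .$$

Substituting this and (4.3) in (4.2), we obtain

$$N'=\sum_{|I|<n}\big(\nu_I-M(g_I)\big)+\sum_{k\ge n}(-1)^{k-n}\binom ak .$$

The last sum is $\binom{a-1}{n-1}$ if $a\ge n$, and zero otherwise. Q.E.D.

Now put $\varphi_s=f+Q/s$. The equations for the critical points of $sf+Q$ on $X_I$ acquire the whole set $X_I\cap\{h=0\}$ as solutions at $s=0$. The summand $\Delta(f,h,g_I)$ in (2.4) removes this excess and leaves the correct multiplicity.

**LEMMA 4.3.** *Let $I\subset A$ with $k=|I|<n$. For small $s\ne0$, the ideal $(g_I)+\Delta(\varphi_s,g_I)$ has finitely many zeros in $B$. They tend to the origin as $s\to0$, and the sum of the local colengths at them is $\nu_I$.*

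*Proof:* Put $w=1+q+k$. Define an $n\times w$ matrix and a $w\times(1+k)$ matrix by

$$\Lambda=[\,\nabla f\ \ \nabla h\ \ \nabla g_I\,],\qquad Y=\begin{pmatrix}s&0\\ h&0\\ 0&\mathrm{Id}_k\end{pmatrix},\qquad\text{so that}\quad \Lambda Y=[\,s\nabla f+\nabla Q\ \ \ \nabla g_I\,].$$

Let $\Gamma$ be the analytic space in the variables $(x,s)$ defined by $g_I$, the minors of order $w$ of $\Lambda$, and the minors of order $1+k$ of $\Lambda Y$. Its fiber over $s=0$ is defined by $J_I$.

For $s\ne0$, an invertible column operation replaces the first column of $\Lambda$ by $s\nabla f+\nabla Q$. Laplace expansion then expresses the minors of $\Lambda$ in terms of those of $\Lambda Y$. So the fiber over $s\ne0$ is defined by the ideal in the statement.

By compactness, the points of these fibers in $B$ tend to the origin, and there are none for small $s$ if $J_I=\mathcal O$. If $J_I\ne\mathcal O$, the projection of $\Gamma$ to the $s$-axis is finite at $(0,0)$, and it remains to prove that it is flat there.

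Suppose that $w\le n$. In the vector space $E$ of all pairs $(\Lambda,Y)$ of these sizes, the same minors define the scheme $Z$ of the rank conditions

$$\operatorname{rank}Y\le1+k,\qquad\operatorname{rank}\Lambda\le w-1,\qquad\operatorname{rank}\Lambda Y\le k .$$

We use the following theorem of Lakshmibai and Magyar [11]. If upper bounds on the ranks of all compositions in a chain of linear maps are attained simultaneously by some chain, then the corresponding minors define a reduced, irreducible, Cohen-Macaulay scheme. Here the bounds are attained exactly when $Y$ is injective and $\ker\Lambda$ is a line in the range of $Y$. These pairs form a nonempty open subset of $Z$, so $Z$ has codimension $(n-w+1)+q=n-k$.

If $w>n$, the minors of $\Lambda$ are absent. In that case let $E$ be the space of $n\times(1+k)$ matrices, and let $Z$ be defined by the maximal minors. Again $Z$ is Cohen-Macaulay of codimension $n-k$ [3].

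In either case $\Gamma$ is cut out in $Z\times\mathbb C^{n+1}$ by the $k$ equations $g_I=0$ and the $\dim E$ equations of a graph. The graph is that of $(x,s)\mapsto(\Lambda,Y)$ in the first case and of $(x,s)\mapsto\Lambda Y$ in the second. Together with $s$, these are $\dim E+k+1=\dim(Z\times\mathbb C^{n+1})$ functions, and they have an isolated common zero. In a Cohen-Macaulay local ring such functions form a regular sequence. Thus $s$ is not a zero divisor on $\Gamma$ at $(0,0)$, which is flatness. Q.E.D.

*Proof of Theorem 2.2:* Fix a small $s\ne0$. Let $T$ be the finite set consisting of the origin and all the zeros described in Lemma 4.3. It lies in the interior of $B$. By the argument of Lemma 3.1, with $\varphi_s$ in place of $f$ and no equality constraints, the zeros of $\omega_{s,r}=\nabla\varphi_s-r\nabla G/G$ in $B$ accumulate only on $T$ as $r\to0$.

Each $b\in T$ is of finite type for the data $\varphi_s-\varphi_s(b)$ and $g$. So Lemma 4.2 counts the zeros that tend to $b$. At $b\ne0$, fewer than $n$ constraints vanish and their gradients are independent, so the binomial term and the Milnor numbers are zero. Adding over $T$ and applying Lemma 4.3 gives $N'=N$. Taking $s=r$ in Lemma 4.1 proves (i).

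Near $(0,0)$, the closure of the set of solutions $(x,r)$ is the union of those irreducible components of

$$rG\nabla f+G\nabla Q-r^2\nabla G=0$$

that are not contained in $\{rG=0\}$. By (i) these components are curves, and $r$ is not constant on any of them. Their Puiseux parametrizations give (ii), with $\lambda=-h/r$ and $\mu_i=r/g_i$.

For real data, conjugation permutes the branches and preserves $e_j$ and $m_j$. If $N$ is odd, some branch with $e_jm_j$ odd is carried to itself. Over each small $r>0$ it has an odd number of points, so one of them is real. After multiplying $t$ by an $m_j$th root of unity, $x_j(t)$ is real for a sequence of positive $t$ tending to zero. Its Taylor coefficients are then real, which proves (iii). Q.E.D.

## 5. Points of Multiplicity One

*Proof of Theorem 2.3:* Call $I\subset A$ *dependent* if $\nabla f,\nabla h,\nabla g_I$ are linearly dependent at the origin. A superset of a dependent set is dependent, and a multiplier exists exactly when $A$ is dependent. For $|I|<n$ put $N_I=\nu_I-M(g_I)$. Lemma 4.3 and (2.3) give, for small $s\ne0$,

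$$N_I\ge M(g_I,\varphi_s),\qquad\text{with equality if }q=0.\tag{5.1}$$

If $I$ is not dependent, then $J_I=\mathcal O$ and $N_I=0$. If $I$ is dependent, then $N_I\ge1$. This follows from (5.1) when $\nabla g_I(0)$ is a dependent family. Otherwise it follows from $M(g_I)=0$ and $J_I\subset\mathfrak m$, where we use $\nabla Q(0)=0$. If $a\ge n$, then $A$ is dependent and the binomial term in (2.5) is positive. These remarks prove the first assertion.

Now let $n\ge2$. For $a\ge1$, the set $A$ is the only dependent set exactly when there is a multiplier, unique up to a scalar, and it satisfies (a).

Suppose first that $a\ge n$. By (2.5), $N=1$ exactly when $a=n$ and no proper subset of $A$ is dependent. This forces $q=0$ and $\ker Df(0)\cap\ker Dg_A(0)=\{0\}$. It gives (I) if $\alpha\ne0$, and (II) if $\alpha=0$. Conversely, when $a\ge n$, each of (I) and (II) implies that $a=n$ and that $A$ is the only dependent set.

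Suppose from now on that $d=n-a\ge1$. Then $N=1$ exactly when $A$ is the only dependent set and $N_A=1$. Each of (I), (II) and (III) implies the first of these conditions, so we assume it and determine when $N_A=1$.

*Case 1: the gradients $\nabla g_A(0)$ are independent.* Restrict everything to the $d$-dimensional manifold $X_A$. Then $N_A$ is the colength of $\Delta(f,h)+(\nabla Q)$. It is one exactly when the linear parts of the generators span a space of dimension $d$. Let $q'$ be the rank of $Dh(0)$ on $X_A$. Since the data are real, $\nabla^2Q(0)=Dh(0)^TDh(0)$ also has rank $q'$. There are three possibilities.

* If $q'=q$, then (a) and (b) hold, and the components of $\nabla Q$ generate $(h)$. So $N_A$ is the Milnor number of $f$ on the manifold $\{h=0\}$, read as one if this manifold is a point. It equals one exactly when (c) holds. This is (I).

* If $q'<q$ and $q'<d$, then $N_A>1$. To see this, note that $\Delta(f,h)\subset\mathfrak m^2$ unless $q<d$ and $D(f,h)(0)$ has rank $q$. In that exceptional case, row and column operations show that $\Delta(f,h)$ has $d-q$ generators. The linear parts therefore span at most $q'$ or $q'+d-q$ dimensions, respectively. Both numbers are less than $d$.

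* If $q'=d<q$, then $N_A=1$. Here $q+a>n$, so deleting an index from a nonempty $A$ would leave a dependent set. Hence $A$ is empty. This is (III).

*Case 2: the gradients $\nabla g_A(0)$ are dependent.* The unique multiplier then has $\alpha=0$ and $\lambda=0$. Fix $i_0\in A$ and restrict everything to the manifold $X_{A\setminus\{i_0\}}$, whose tangent space is $\ker Dg_A(0)$. Since $A\setminus\{i_0\}$ is not dependent, this manifold has coordinates $y_0,\dots,y_d$ with $y_0=f$ and $y_j=h_j$ for $1\le j\le q$.

The restriction $\gamma$ of $g_{i_0}$ lies in $\mathfrak m^2$ and is a nonzero multiple of the restriction of $\mathcal L$. The hypersurface $\varphi_s=0$ is smooth and tangent to $y_0=0$. Hence $M(g_A,\varphi_s)\ge1$, with equality exactly when the Hessian of $\gamma$ is nonsingular on $y_0=0$. By (5.1), this Hessian condition is necessary for $N_A=1$, and it is sufficient if $q=0$. That gives (II).

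It remains to exclude $q\ge1$ under the Hessian condition. The equations $\partial_1\gamma=\dots=\partial_d\gamma=0$ define a smooth curve with parameter $y_0$. On it, $\partial_0\gamma$ vanishes to order $M(g_A)$, and so $\gamma$ vanishes to order $M(g_A)+1$. The ideal

$$J'=(\gamma,\partial_1\gamma,\dots,\partial_d\gamma)$$

therefore has colength $M(g_A)+1$ and contains $\mathfrak m\,\partial_0\gamma$. In the present coordinates,

$$J_A=(\gamma,\ \partial_{q+1}\gamma,\dots,\partial_d\gamma)+\Delta(Q,\gamma),\qquad \Delta(Q,\gamma)\subset\mathfrak m\,(\nabla\gamma)\subset J'\cap\mathfrak m^2 .$$

Thus $J_A\subset J'$. The linear parts of $\partial_1\gamma,\dots,\partial_d\gamma$ are independent, so $\partial_1\gamma\notin J_A$. It follows that $\nu_A\ge M(g_A)+2$, and $N_A\ge2$. Q.E.D.

## 6. Application to Singular Examples

The bounds in Theorem 2.2(ii) are attained for every $N\geq1$. For $n=1$, $f=x^k$ and $g=x$, formula (2.5) gives $N=1+(k-1)=k$. The path is $x=(r/k)^{1/k}$.

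The classical cusp $f=x_1$, $g=(x_2,\ x_1^3-x_2)$ has no Karush-Kuhn-Tucker multiplier at its solution. It is of finite type and falls under (II). Its unique path is

$$x=(6r,\ 108r^3),\qquad \mu_1=\mu_2=1/(108r^2).$$

The primal path is analytic through $r=0$, although the multipliers have a pole.

For a family with unbounded Milnor number, take $f=x_1$, $h=x_2$ and $g=x_1^k+x_2^k$, with $k\ge2$. Then $J_\emptyset=\mathcal O$ and $J_{\{1\}}=(x_1^k+x_2^k,\ x_1^{k-1}x_2)$. Hence

$$N=k^2-(k-1)^2=2k-1 .$$

Solving directly, one finds $x=(kr,0)$ and the points $x=ru^{k-2}(1,u)$, where $u$ runs through the $2k-2$ roots of $u^{k-2}(1+u^k)=k$.

Finally, take $f=x_1^4$, $h=x_2$ and $g=x_1^2-x_2$. For the multiplier $(1,0,0)$, all of (a), (b) and (c) fail. Here $J_\emptyset=(x_1^3,x_2)$ and $J_{\{1\}}=(x_1^2-x_2,\ x_1x_2)$, so $N=3+3=6$. The six solutions are

$$x=(0,\pm r)\qquad\text{and}\qquad x_1^4=\frac{r}{2+4r},\quad x_2=-2rx_1^2 .$$

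If $f$ is replaced by $-x_1^4$, then $V_\delta(\eta)$ is contractible and $V_\delta(-\eta)$ has two contractible components. So $b_1=1$, and Theorem 2.5 gives an interior path although the origin is not a minimizer. That path is $x=(0,-r)$, and it has Morse index one.

## 7. Discussion and Conclusions

For analytic programs, Poore's three conditions describe one of the ways in which the integer (2.5) can equal one. At any point of finite type, this integer gives the exact number of complex solutions of the ELS that converge to the point. It bounds the root of $r$ needed to parametrize each branch, and its parity gives a test for the existence of a real branch that continues past $r=0$.

The results have several limits. They require analytic data, whereas Poore's theorem also covers $C^2$ data. Formula (2.5) does not apply when complex Fritz John points or infeasible stationary points accumulate at the origin, although parts (i) and (ii) of Theorem 2.5 may still apply there. The number $N$ includes nonreal solutions and solutions with any signs of $g$ and $\mu$. Finally, the condition $b_k\ne0$ is sufficient for a real interior path but is not necessary. With $f=x_1^3$ in the last example, all the $b_k$ vanish, yet $x=(0,-r)$ is still a solution.
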